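# The Exact Minimax Error of Causal Estimates under Partial Confounding and Bounded Effect Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Desai and Sharma model an unobserved confounder as Huber contamination of a fraction $\eta$ of the outcomes. With fourth central moments at most $\sigma^4$, they bound the error in the average causal effect (ACE) by $O(\sigma\eta^{3/4})$. We determine how far this can be improved when unit-level effects deviate from their average by at most $\omega$ in $L^4$.

For all parameter values, the minimax error equals the largest effect that confounding can hide completely, and estimators that weight outcomes by rank come arbitrarily close to it. For $\omega\le\sigma$ it has order $\sigma\eta+\omega^{1/4}(\sigma\eta)^{3/4}$. We give leading constants, the order under other moment assumptions, and an exact solution under variance bounds. One estimator that knows only $\eta$ attains all these orders at once. No estimator that robustifies the two treatment arms separately can do so.

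## 1 Introduction

Suppose we want the effect of a binary treatment $T$ on a real outcome $Y$, and have adjusted for observed common causes $W$. A hidden common cause $U$ remains, but it alters the outcomes of only a fraction $\eta$ of units. Desai and Sharma [1] treat these outcomes as outliers. They apply the robust mean estimator of Lai, Rao and Vempala [2] to each arm in each stratum and subtract, which gives error $O(\sigma\eta^{3/4})$.

This order is optimal for estimating one mean. However, the two arms describe the same population, and treatment often changes an outcome by much less than outcomes vary between units. If the effect is constant, as in the robust IPW simulation of [1], error $O(\sigma\eta)$ is possible. One might then expect error $\sigma\eta+\omega\eta^{3/4}$ when effects vary on a scale $\omega$.

The following example shows that this is too optimistic. Place groups of units, each of mass about $\eta$, on the rungs of a ladder, and let treatment move every group up one rung. All individual effects are small. The treated and control distributions differ only at the two end rungs, so a confounder can make them identical. The hidden effect is about $\eta$ times the length of the whole ladder.

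In this paper we prove that such ladders are exactly the worst case, and we find the best ones.

## 2 Background & Contributions

### 2.1 Defining the effect and the minimax error

We work in one stratum of $W$ and combine strata in Corollary 3.3.1. Fix $1<p<\infty$, $1<q\le\infty$, $\sigma>0$, $\omega\ge0$ and $0<\eta<1/2$. Write
$$\varepsilon=\frac{\eta}{1-\eta},\qquad \|X\|_p^\circ=\|X-EX\|_p .$$

**Definition 2.1.** Potential outcomes $(Y_0,Y_1)$ with marginal laws $F_0,F_1$ are *admissible* if
$$\|Y_0\|_p^\circ\le\sigma,\qquad \|Y_1\|_p^\circ\le\sigma,\qquad \|Y_1-Y_0\|_q^\circ\le\omega .$$
Their effect is $\tau=E(Y_1-Y_0)$. The observed law in arm $t$ is $P_t=(1-\eta)F_t+\eta G_t$, where $G_t$ is arbitrary.

For an estimator $h(P_0,P_1)$, let $\Delta(h)=\sup|h(P_0,P_1)-\tau|$, the supremum over all such instances. The *minimax error* is
$$\mathcal E=\mathcal E(\eta,\sigma,\omega)=\inf_h\Delta(h).$$

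This is the error that remains with unlimited data, as in Corollary 5.2.1 of [1]. It is nondecreasing in each argument and homogeneous of degree one in $(\sigma,\omega)$. Finite samples are treated in Section 6.

**Note 2.2.** The target $\tau$ is the average effect among unconfounded units. It is the population ACE when confounded units have the same average effect.

Every instance arises from such a population. Let $U=(C,A,Z)$, where $C\sim\mathrm{Bernoulli}(\eta)$ is independent of $(A,Z)$, $A$ is a fair coin, and $Z\mid A\sim G_A$. Set $T=A$. If $C=0$, draw $(Y_0,Y_1)$ independently of $U$. If $C=1$, let the outcome under treatment $t$ be $Z+(t-A)\tau$. Our lower bounds therefore hold for the population ACE under an actual confounder.

### 2.2 Robust IPW

Call $h$ *arm-by-arm* if $h(P_0,P_1)=M_1(P_1)-M_0(P_0)$ for some functionals $M_0,M_1$. Within each stratum, the robust inverse propensity weighting (IPW) estimator of [1] has this form. Its analysis takes $p=4$ and does not restrict $\omega$. Our $\sigma$ corresponds to their standard deviation times the fourth root of their kurtosis bound.

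### 2.3 Our contributions

- We characterize $\mathcal E$ exactly for all parameter values (Section 3).
- We find its order for all $p,q$, its leading constants for $p=q$, and its value and an optimal estimator for $p=q=2$ (Section 4).
- We show that $p,q,\sigma,\omega$ need not be known. Adapting to $\omega$ does require knowing $\eta$ and comparing the arms (Section 5).

## 3 Robust Causal Inference as Rank Weighting

### 3.1 Defining rank weights and ladders

Identify each law with its distribution function, and let $F^{-1}(s)=\inf\{y:F(y)\ge s\}$. Put $\Pi_t(s)=P_t^{-1}((1-\eta)s)$. Since $(1-\eta)F_t\le P_t\le(1-\eta)F_t+\eta$, we have the quantile bounds of Horowitz and Manski [4]:
$$F_t^{-1}(s-\varepsilon)\le\Pi_t(s)\le F_t^{-1}(s),\qquad \varepsilon<s<1. \tag{1}$$

**Definition 3.1.** For a bounded probability density $w$ on $(\varepsilon,1)$, the *rank-weighting estimator* is
$$h_w=\int_\varepsilon^1w(s)\,[\Pi_1(s)-\Pi_0(s)]\,ds .$$

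Constant weights give the difference of $\eta$-trimmed means.

**Definition 3.2.** A *ladder* is a pair $Y_0=z(S)$, $Y_1=z(S+\varepsilon)$, where $S$ is uniform on $(0,1)$ and $z$ is a function on $(0,1+\varepsilon)$. An *$N$-step ladder* is a pair $Y_0=z_{J-1}$, $Y_1=z_J$, where $z_0\le\dots\le z_N$ and $J$ is uniform on $\{1,\dots,N\}$.

### 3.2 Ladders are the worst case

**Theorem 3.3.** *For all parameter values,*
$$\mathcal E=\inf_w\Delta(h_w)=\max\{\tau:\ (Y_0,Y_1)\text{ is an admissible ladder}\}.$$
*There is a law $P$ such that the observation $P_0=P_1=P$ is compatible with both $\tau=\mathcal E$ and $\tau=-\mathcal E$. If $\varepsilon=1/N$ for an integer $N$, the maximum is attained by an $N$-step ladder with $z_{N-j}=-z_j$.*

The proofs of all theorems are in the Supplementary Materials. When $\varepsilon=1/N$, computing $\mathcal E$ amounts to maximizing $(z_N-z_0)/N$ under three convex constraints.

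**Corollary 3.3.1.** *Suppose there are finitely many strata, and stratum $i$ has probability $\pi_i$ and parameters $(\eta_i,\sigma_i,\omega_i)$. The minimax error for $\sum_i\pi_i\tau_i$ is exactly $\sum_i\pi_i\,\mathcal E(\eta_i,\sigma_i,\omega_i)$.*

*Proof.* For the upper bound, average the stratum estimates. For the lower bound, compare the instance with $\tau_i=\mathcal E(\eta_i,\sigma_i,\omega_i)$ in every stratum to the one with all signs reversed. ∎

## 4 Bounds for ACE with known heterogeneity

### 4.1 The order of the error

Define
$$\theta=\frac1{1+p(1-1/q)},\qquad \rho=\min\Big\{\sigma\varepsilon^{1-1/p},\ \max\big\{\sigma\varepsilon,\ \omega^\theta(\sigma\varepsilon)^{1-\theta}\big\}\Big\}.$$

**Theorem 4.1.** *If $\eta\le1/9$, then $\rho/64\le\mathcal E\le160\rho$.*

For fixed $\omega>0$, the exponent $1-1/p$ can therefore be improved exactly when $q>p$. With $p=4$, even uniformly bounded individual effects raise it only from $3/4$ to $4/5$. The order $\sigma\eta$ requires $\omega=O(\sigma\eta)$.

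The lower bound does not rely on atoms or large kurtosis. Add the same independent $N(0,\sigma^2)$ variable to $Y_0$ and $Y_1$. This preserves all individual effects and the indistinguishability, makes the laws smooth with kurtosis below 29, and changes $\sigma$ by a constant factor.

### 4.2 Leading constants

Let $p=q$ and $\omega>0$. Let $x\in[0,1)$ solve $2(1-x)^p/(1+x^p)=(\omega/\sigma)^p$, with $x=0$ if $\omega\ge2^{1/p}\sigma$. Set
$$\Gamma(\sigma,\omega)=\sigma\Big(\frac{1-x^p}{1+x^p}\Big)^{1/p}.$$

**Theorem 4.2.** *Fix $p=q$ and let $\eta\to0$, allowing $\omega/\sigma$ to vary.*

*(a) If $\omega/(\sigma\eta)\to0$, then $\mathcal E\sim2(p+1)^{1/p}\sigma\eta$.*

*(b) If $\omega/(\sigma\eta)\to\infty$, then $\mathcal E\sim2\,\Gamma(\sigma,\omega)\,\eta^{1-1/p}$.*

For the fourth moments used in [1], this gives:

| Heterogeneity | Minimax error, to first order |
|---|---|
| $\omega\ll\sigma\eta$ | $2\cdot5^{1/4}\,\sigma\eta$ |
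| $\sigma\eta\ll\omega\ll\sigma$ | $2^{5/4}\,\omega^{1/4}(\sigma\eta)^{3/4}$ |
| $\omega\ge2^{1/4}\sigma$ | $2\,\sigma\eta^{3/4}$ |

### 4.3 An exact solution under variance bounds

Write almost every $s\in(0,1+\varepsilon)$ as $s=r+j\varepsilon$, with $0<r<\varepsilon$ and $j$ an integer. Let $n$ be the number of points of $r+\varepsilon\mathbb Z$ in $(0,1)$, so that $0\le j\le n$. For $0<\lambda<\infty$ define
$$z_\lambda(s)=\frac{\sinh(\lambda(j-n/2))}{\cosh(\lambda n/2)},\qquad k_\lambda(s)=1-\frac{\cosh(\lambda(j-n/2))}{\cosh(\lambda n/2)} .$$
For $\lambda=\infty$ take pointwise limits. For $\lambda=0$ take $z_\lambda=j-n/2$ and $k_\lambda=j(n-j)$.

For the ladder given by $z_\lambda$, let $\tau_\lambda$ be its effect, $\sigma_\lambda^2=\operatorname{Var}Y_0$ and $\omega_\lambda^2=\operatorname{Var}(Y_1-Y_0)$.

**Theorem 4.3.** *Let $p=q=2$ and $\eta<1/3$. For every $\lambda\in[0,\infty]$,*
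$$\mathcal E(\eta,\sigma_\lambda,\omega_\lambda)=\tau_\lambda,$$
*and $h_w$ with $w\propto k_\lambda$ is exactly minimax. The ratio $\omega_\lambda/\sigma_\lambda$ takes every value from $0$ to $\sqrt{2(1-3\eta)/(1-2\eta)}$. For $\omega/\sigma$ at or above that value, $\mathcal E=2\sigma\sqrt{\eta/(1-2\eta)}$.*

By homogeneity this determines $\mathcal E$ for all $(\sigma,\omega)$. The optimal weights follow an inverted catenary. They are parabolic for constant effects and flatten to the trimmed mean as heterogeneity grows.

## 5 Bounds for ACE with unknown heterogeneity

The optimal weights depend on $\omega/\sigma$, and individual effects are never observed. The next estimator uses only $\eta$.

**Definition 5.1.** For $2\varepsilon\le\alpha\le1/4$, let
$$I_\alpha=\frac1{1-2\alpha}\left[\int_\alpha^{1-\alpha}\big(\Pi_1(s)-\Pi_0(s+\varepsilon)\big)ds,\ \int_\alpha^{1-\alpha}\big(\Pi_1(s+\varepsilon)-\Pi_0(s)\big)ds\right].$$
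Start at the midpoint of the interval $I_{1/4}$. For $\alpha=1/8,1/16,\dots$, as long as $\alpha\ge2\varepsilon$, move to the nearest point of $I_\alpha$. Call the final point $h^\star$.

**Theorem 5.2.** *If $\eta\le1/9$, then $\Delta(h^\star)\le160\rho$ simultaneously for all $p,q,\sigma,\omega$.*

Thus $h^\star$ is always minimax up to an absolute constant. It compares the two arms and it uses $\eta$. Both features are necessary. Below we write $\Delta(h;\eta,\omega)$ to display the parameters, and $\eta=0$ means no confounding.

**Theorem 5.3.** *(a) Let $p=q$, let $h$ be arm-by-arm, and put $\Delta_0=\Delta(h;\eta,0)$. If $\Delta_0\le\sigma\eta^{1-1/p}/8$, then for all $0<\omega\le\sigma$,*
$$\Delta(h;\eta,\omega)\ge\frac{\omega}{32}\Big(\frac{\sigma\eta}{8\Delta_0}\Big)^{p-1}.$$

*(b) Every estimator $h$ satisfies*
$$\Delta(h;0,\omega)+\Delta(h;\eta,0)\ge\tfrac14\,\mathcal E\big(\tfrac{\eta}{1+\eta},\sigma,\omega\big).$$

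Desai and Sharma suggest that substituting another robust estimator may tighten their bound. Part (a) limits every such substitution. If the result has error $O(\sigma\eta)$ for constant effects, its error under heterogeneity is $\Omega(\omega)$, however small $\eta$ is.

By part (b), an estimator that is exact whenever there is no confounding cannot beat the order $\sigma\eta^{1-1/p}$, even for constant effects.

## 6 Evaluation: Applying the bounds

**Numerical values.** Theorem 4.3 gives the following values at $\eta=0.05$.

| $\lambda$ | $0$ | $0.25$ | $0.5$ | $1$ | $\infty$ |
|---|---|---|---|---|---|
| $\omega/\sigma$ | 0 | 0.13 | 0.36 | 0.75 | 1.37 |
| $\mathcal E/\sigma$ | 0.183 | 0.236 | 0.316 | 0.409 | 0.471 |

For example, suppose effects have about one third of the standard deviation of outcomes. Then confounding 5% of units can hide an effect of about 0.3 standard deviations, and no more.

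**Finite samples.** Take at least $m$ independent observations per arm, and let $\zeta=\sqrt{\log(4/\delta)/(2m)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], both empirical distribution functions $\hat P_t$ are uniformly within $\zeta$ of $P_t$ with probability at least $1-\delta$.

On that event, $\hat\Pi_t(s)=\hat P_t^{-1}((1-\eta)s-\zeta)$ satisfies (1) with $\varepsilon$ replaced by $\varepsilon_m=(\eta+2\zeta)/(1-\eta)$. Our upper bounds use the observed laws only through (1). They therefore hold with $\varepsilon_m$ in place of $\varepsilon$, provided $\varepsilon_m\le1/8$. Their order is unchanged once $m\ge\eta^{-2}\log(4/\delta)$.

Conversely, at every sample size, any estimator errs by at least $\mathcal E$ with probability at least $1/2$ on one of the two instances in Theorem 3.3.

## 7 Related Work

The contamination model and the minimax-bias criterion are due to Huber [3]. The two ends of our range of $\omega$ were already understood in order of magnitude. Unrestricted heterogeneity is robust mean estimation, with error $\eta^{1-1/p}$ [2, 6], and we claim no novelty for that endpoint. Constant effects give a shift problem, where error of order $\eta$ is classical; see [3], and [7] for recent results with symmetric or known noise. To our knowledge, neither the order nor the exact error between these endpoints was known.

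Horowitz and Manski [4] give sharp bounds for functionals of one contaminated distribution. Bonvini and Kennedy [5] give sharp ACE bounds in terms of the confounded proportion for bounded outcomes. Neither restricts the dispersion of unit-level effects. Athey et al. [8] use weighted averages of quantile differences to reduce variance under constant effects in randomized experiments. Tian, Li and Avella Medina [14] combine contamination with a different kind of heterogeneity, between the parameters of separate tasks.

Several of our arguments adapt known ideas. The optimality of linear rules over convex classes is a principle of optimal recovery [9]. We apply it to quantile functions, and the main additional step is to show that relaxing contamination to (1) loses nothing. The upper bound in Theorem 4.2(b) is a discrete analogue of an inequality of Sz.-Nagy [10]. Definition 5.1 is in the spirit of Lepski's method [11]. Theorem 5.3(a) is related to the trade-offs between stability and accuracy in [12, 13].

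## 8 Conclusion

The error caused by a confounded fraction is the effect of the best admissible ladder. Under fourth-moment assumptions, the order in [1] can be improved precisely when individual effects vary much less than outcomes. The gain is a factor $(\omega/\sigma)^{1/4}$, down to a floor of order $\sigma\eta$. We have not determined the optimal sampling error with fewer than $\eta^{-2}$ observations per arm.

# Supplementary Materials

## A Proof of Theorem 3.3

We use a standard fact about convex order.

**Lemma A.1.** *Let $u,v$ be integrable functions on a subset of $\mathbb R$ carrying a probability measure. Suppose $u$ and $v-u$ are nondecreasing and $Eu=Ev$. Then $E\phi(u)\le E\phi(v)$ for every convex $\phi\ge0$. In particular, $\|g(X)\|_r^\circ\le\|X\|_r^\circ$ for $1\le r\le\infty$ and every nondecreasing 1-Lipschitz $g$.*

*Proof.* For Lipschitz $\phi$, use $\phi(v)\ge\phi(u)+\phi'_+(u)(v-u)$. The last term is a product of two nondecreasing functions, one of which has mean zero. Its expectation is nonnegative by Chebyshev's association inequality. A general $\phi$ is an increasing limit of Lipschitz convex functions.

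For the last claim, take $u=g(X)-Eg(X)$ and $v=X-EX$. The case $r=\infty$ follows by a limit. ∎

**PART I. Ladders give lower bounds.** Take an admissible pair whose marginals have total variation distance at most $\varepsilon$. Then $F_1-F_0=\varepsilon(G-G')$ for some laws $G,G'$. Since $\eta=(1-\eta)\varepsilon$,
$$P:=(1-\eta)F_0+\eta G=(1-\eta)F_1+\eta G' .$$
The observation $(P,P)$ arises from both $(Y_0,Y_1)$ and $(Y_1,Y_0)$, whose effects are $\tau$ and $-\tau$. Hence $\mathcal E\ge\tau$.

This applies to every admissible ladder, because $S$ and $S+\varepsilon$ are at total variation distance $\varepsilon$. It also applies to every admissible $N$-step ladder with $1/N\le\varepsilon$.

**PART II. Rank weights give upper bounds.** Let $K$ be the set of pairs $a=(a_0,a_1)$ of nondecreasing, mean-zero functions on $(0,1)$ with
$$\|a_0\|_p\le\sigma,\qquad\|a_1\|_p\le\sigma,\qquad\|a_1-a_0\|_q\le\omega.$$
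For an admissible pair, the functions $a_t=F_t^{-1}-EY_t$ form an element of $K$, because the quantile coupling minimizes the $L^q$ distance among all couplings. By (1),
$$h_w-\tau\le B(w,a):=\int_\varepsilon^1w(s)\,[a_1(s)-a_0(s-\varepsilon)]\,ds .$$
The same bound holds for $\tau-h_w$ with $a_0$ and $a_1$ exchanged. Since $K$ is invariant under this exchange,
$$\Delta(h_w)\le\sup_{a\in K}B(w,a). \tag{2}$$

The set $K$ is convex and bounded in $L^p\times L^p$. It is closed, by passing to almost everywhere convergent subsequences and using Fatou's lemma. It is therefore weakly compact.

Sion's theorem [15] allows infimum and maximum to be exchanged for a separately continuous bilinear function on two convex sets, one of them compact. Thus
$$\inf_w\max_{a\in K}B(w,a)=\max_{a\in K}\ \operatorname*{ess\,inf}_{\varepsilon<s<1}\,[a_1(s)-a_0(s-\varepsilon)]=:V .$$
So $\mathcal E\le\inf_w\Delta(h_w)\le V$. It remains to find an admissible ladder with effect at least $V$.

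**PART III. Turning the maximizer into a ladder.** Take left-continuous versions of a maximizer, and set $f_0=a_1$ and $f_1=a_0+V$. The pair $(f_0(S),f_1(S))$ is admissible with effect $V$. Both functions are nondecreasing, and
$$f_1(s)\le f_0(s+\varepsilon),\qquad0<s<1-\varepsilon. \tag{3}$$

*Removing negative effects.* Let $O$ be the union of the open intervals $(f_0(s),f_1(s))$ over all $s$ with $f_0(s)<f_1(s)$. Put $\Phi(y)=\int_0^y\mathbf 1_O$.

If $f_1(s')<y<f_0(s')$ for some $s'$, then $y\notin O$. Otherwise $f_0(s)<y<f_1(s)$ for some $s$, and monotonicity would give both $s<s'$ and $s'<s$. Therefore
$$\Phi(f_1)-\Phi(f_0)=(f_1-f_0)^+ .$$
Both $\Phi$ and $y\mapsto y^+$ are nondecreasing and 1-Lipschitz. By Lemma A.1, replacing each $f_t$ by $\Phi(f_t)$ preserves admissibility. It also preserves monotonicity and (3), and does not decrease the effect. We may thus assume $f_1\ge f_0$.

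*Closing the gaps.* Fix $r\in(0,\varepsilon)$, and let $s_1<\dots<s_n$ be the points of $r+\varepsilon\mathbb Z$ in $(0,1)$. Then
$$f_0(s_1)\le f_1(s_1)\le f_0(s_2)\le f_1(s_2)\le\cdots .$$
Define
$$c(s_j)=\sum_{i<j}\big(f_0(s_{i+1})-f_1(s_i)\big)-c_r,$$
where $c_r$ is chosen so that $\sum_jc(s_j)=0$. Put $\tilde f_t=f_t-c$. Then $\tilde f_1-\tilde f_0=f_1-f_0\ge0$ and $\tilde f_1(s_j)=\tilde f_0(s_{j+1})$. Hence $\tilde f_0$, $\tilde f_1$ and $c$ are all nondecreasing in $j$.

Apply Lemma A.1 on $\{s_1,\dots,s_n\}$ with $\phi(y)=|y-Ef_t(S)|^p$, and integrate the resulting inequality between sums over $r$. This shows that $\tilde f_t(S)$ has the same mean as $f_t(S)$ and no larger central $p$-th moment. Individual effects are unchanged.

Setting $z(s)=\tilde f_0(s)$ and $z(s+\varepsilon)=\tilde f_1(s)$ for $0<s<1$ is consistent. It defines an admissible ladder with effect at least $V$. With Parts I and II, this proves the equalities and the claim about $P$.

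**PART IV. The case $\varepsilon=1/N$.** Let $z_j$ be the average of this $z$ over $(j\varepsilon,(j+1)\varepsilon)$. These values are nondecreasing. The resulting $N$-step ladder has the same effect, and it is admissible by Jensen's inequality.

The reflected sequence $(-z_{N-j})_j$ is also admissible with the same effect. The constraints are convex, so the average of the two sequences is the required symmetric ladder. ∎

## B Proof of Theorems 4.1 and 5.2

Let $\beta=1-1/q+1/p\in(0,2)$ and $\alpha_*=(\sigma\varepsilon/\omega)^{1/\beta}$, with $\alpha_*=\infty$ if $\omega=0$. Let $\bar\alpha$ be the point of $[\varepsilon,1]$ nearest to $\alpha_*$. Since $\theta=1/(p\beta)$, we have $\rho=\sigma\varepsilon\bar\alpha^{-1/p}$.

**PART I. Lower bound.** Let $N=\lceil1/\varepsilon\rceil\le2/\varepsilon$. The ladder $z_j=2\sigma j/N$ has constant effect and is admissible. Hence, for all parameters,
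$$\mathcal E\ge2\sigma/N\ge\sigma\varepsilon. \tag{4}$$
This suffices when $\alpha_*>1$.

Otherwise $\bar\alpha\ge\alpha_*$. Put $k=\lfloor\bar\alpha/\varepsilon\rfloor$ and $\alpha=k/N\in[\bar\alpha/4,\bar\alpha]$. Take
$$z_j=b\min(j,k),\qquad b=\frac{\sigma}{32k\alpha^{1/p}} .$$
Each $Y_t$ differs from $bk$ with probability at most $\alpha$, and by at most $bk$. So $\|Y_t\|_p^\circ\le2bk\alpha^{1/p}\le\sigma$. The individual effect is $b$ with probability $\alpha$ and zero otherwise, so
$$\|Y_1-Y_0\|_q^\circ\le2b\alpha^{1/q}=\frac{\sigma\alpha^{-\beta}}{16N}\le\sigma\varepsilon\bar\alpha^{-\beta}\le\omega .$$
Therefore $\mathcal E\ge b\alpha=\sigma\alpha^{-1/p}/(32N)\ge\rho/64$.

**PART II. The intervals.** Fix an instance and let $a_t=F_t^{-1}-EY_t$. Let $\tau^{(\alpha)}$ be the average of $F_1^{-1}-F_0^{-1}$ over $(\alpha,1-\alpha)$. By (1), $\tau^{(\alpha)}\in I_\alpha$.

Since $a_1-a_0$ has mean zero, Hölder's inequality on the two omitted tails gives
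$$|\tau^{(\alpha)}-\tau|\le e(\alpha):=2\min\{\omega(2\alpha)^{1-1/q},\ 2\sigma(2\alpha)^{1-1/p}\}.$$

Monotonicity gives $|a_t(s)|\le\sigma\min(s,1-s)^{-1/p}$. Using (1) and $\alpha\ge2\varepsilon$, the length of $I_\alpha$ satisfies
$$|I_\alpha|\le2\sum_t\int_\alpha^{1-\alpha}[a_t(s+\varepsilon)-a_t(s-\varepsilon)]\,ds
=2\sum_t\Big[\int_{1-\alpha-\varepsilon}^{1-\alpha+\varepsilon}a_t-\int_{\alpha-\varepsilon}^{\alpha+\varepsilon}a_t\Big]\le32\sigma\varepsilon\alpha^{-1/p}.$$

**PART III. The projections.** After visiting $I_\alpha$, the current point is within $|I_\alpha|+e(\alpha)$ of $\tau$. A later projection onto $I_{\alpha'}$ lands between the current point and $\tau^{(\alpha')}$, and $e(\alpha')\le e(\alpha)$. Thus, for every level $\alpha$ visited,
$$|h^\star-\tau|\le|I_\alpha|+e(\alpha).$$

Since $\varepsilon\le1/8$, some visited level lies in $[\bar\alpha/4,4\bar\alpha]$. At that level $|I_\alpha|\le128\rho$. If $\bar\alpha\le\alpha_*$, then $e(\alpha)\le16\omega\bar\alpha^{1-1/q}\le16\rho$. Otherwise $\bar\alpha=\varepsilon$, and $e(\alpha)\le32\sigma\varepsilon^{1-1/p}=32\rho$. Hence $\mathcal E\le\Delta(h^\star)\le160\rho$. ∎

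## C Proof of Theorem 4.2

By monotonicity in $\eta$, it suffices to take $\varepsilon=1/N$ with $N\to\infty$. In Parts I and II, $(z_j)$ is the symmetric optimal ladder from Theorem 3.3, with effect $\tau=\mathcal E$.

**PART I. Proof of (a).** Write $z_J=z_0+\tau J+\sum_{i\le J}(z_i-z_{i-1}-\tau)$. The sum has absolute value at most $N\omega$, so $\tau\|J\|_p^\circ\le\sigma+2N\omega$. The ladder with equal steps gives $\mathcal E\ge\sigma/\|J\|_p^\circ$. Now use $N\omega=o(\sigma)$ and $\|J\|_p^\circ\sim N/(2(p+1)^{1/p})$.

**PART II. Upper bound in (b).** We first claim that
$$\Gamma(\sigma,\omega)^p=\max\{A^p-D^p:\ A\ge D\ge0,\ A^p+D^p\le\sigma^p,\ 2(A-D)^p\le\omega^p\}. \tag{5}$$
For $D=yA$ with $0\le y<1$, the largest feasible value is
$$\min\Big\{\sigma^p\frac{1-y^p}{1+y^p},\ \omega^p\frac{1-y^p}{2(1-y)^p}\Big\}.$$
The first expression decreases in $y$ and the second increases. The maximum is therefore at $y=x$, which proves (5). In particular, $\Gamma$ is nondecreasing in both arguments and homogeneous of degree one.

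For the optimal ladder, put $L=z_N=-z_0$. Then $\tau=2L/N$ and $EY_1=-EY_0=\tau/2$. By symmetry we may set
$$A=\|Y_1^+\|_p=\|Y_0^-\|_p,\qquad D=\|Y_0^+\|_p=\|Y_1^-\|_p .$$
Telescoping gives $A^p-D^p=L^p/N$. Also $A^p+D^p=\|Y_1\|_p^p\le(\sigma+\tau)^p$.

The effect $Y_1-Y_0$ is the sum of the nonnegative variables $Y_1^+-Y_0^+$ and $Y_0^--Y_1^-$. Each has $L^p$ norm at least $A-D$. Hence $2(A-D)^p\le\|Y_1-Y_0\|_p^p\le(\omega+\tau)^p$. By (5),
$$\tau\le2N^{1/p-1}\,\Gamma(\sigma+\tau,\omega+\tau).$$
Theorem 4.1 gives $\tau=o(\min(\sigma,\omega))$, so the last factor is $(1+o(1))\Gamma(\sigma,\omega)$.

**PART III. Lower bound in (b).** Let $\ell=\lfloor N/2\rfloor$ and $L=N^{1/p}\Gamma(\sigma,\omega)$. With $0^0=1$, take the geometric ladder
$$z_{N-j}=-z_j=L(x^j-x^\ell),\qquad0\le j\le\ell .$$
Summing geometric series gives
$$\|Y_t\|_p^p\le\frac{L^p}N\,\frac{1+x^p}{1-x^p}=\sigma^p,\qquad
\|Y_1-Y_0\|_p^p\le\frac{L^p}N\,\frac{2(1-x)^p}{1-x^p}\le\omega^p .$$
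The effect is $\tau'=2N^{1/p-1}\Gamma(\sigma,\omega)(1-x^\ell)$. Since $1-x\ge\min(1,2^{-1/p}\omega/\sigma)$ and $N\omega/\sigma\to\infty$, we have $x^\ell\to0$.

Centering increases each of the three norms by at most $\tau'$. By (5), $\Gamma\le\sigma$ and $\Gamma^p\le p\sigma^{p-1}\omega$, so $\tau'=o(\min(\sigma,\omega))$. Rescaling the ladder by a factor $1-o(1)$ therefore makes it admissible. ∎

## D Proof of Theorem 4.3

Since $\varepsilon<1/2$, we always have $n\ge2$. On $(0,1)$ define
$$u(s)=\tfrac12\big(z_\lambda(s)+z_\lambda(s+\varepsilon)\big),\qquad d(s)=z_\lambda(s+\varepsilon)-z_\lambda(s).$$
Under the reflection $j\mapsto n-1-j$, the function $u$ is odd and $d$ is even. Hence both $Y_0$ and $Y_1$ have variance $\sigma_\lambda^2=\|u\|_2^2+\omega_\lambda^2/4$. The ladder is admissible for $(\sigma_\lambda,\omega_\lambda)$, so $\mathcal E\ge\tau_\lambda$.

**PART I. An identity.** Let $0<\lambda\le\infty$ and $\kappa=\tanh(\lambda/2)\in(0,1]$. The function $k=k_\lambda$ is nonnegative and vanishes outside $(\varepsilon,1)$. The hyperbolic addition formulas give
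$$k(s)-k(s+\varepsilon)=2\kappa\,u(s),\qquad\frac{k(s)+k(s+\varepsilon)}2=1-\frac{d(s)}{2\kappa}.$$
Let $Z=\int k$ and $w=k/Z$. For any mean-zero $a_0,a_1\in L^2$, put $v=(a_0+a_1)/2$ and $g=a_1-a_0$. Then
$$Z\,B(w,a)=\int_0^1[k(s)a_1(s)-k(s+\varepsilon)a_0(s)]\,ds=2\kappa\langle u,v\rangle-\frac{\langle d-\tau_\lambda,g\rangle}{2\kappa}. \tag{6}$$

Apply (6) to $a_1(s)=z_\lambda(s)+\tau_\lambda/2$ and $a_0(s)=z_\lambda(s+\varepsilon)-\tau_\lambda/2$. Here $B(w,a)=\tau_\lambda$, $v=u$ and $g=\tau_\lambda-d$. This gives
$$Z\tau_\lambda=2\kappa\|u\|_2^2+\frac{\omega_\lambda^2}{2\kappa}. \tag{7}$$

**PART II. The upper bound.** Let $a\in K$ and $y=\|g\|_2\le\omega_\lambda$. The parallelogram law gives $\|v\|_2^2+y^2/4\le\sigma_\lambda^2$. Therefore
$$2\langle u,v\rangle\le\|u\|_2^2+\|v\|_2^2\le2\|u\|_2^2+\frac{\omega_\lambda^2-y^2}4\le2\|u\|_2^2+\frac{\omega_\lambda(\omega_\lambda-y)}2 .$$
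Combine this with (6), (7) and $|\langle d-\tau_\lambda,g\rangle|\le\omega_\lambda y$ to obtain
$$Z\,\big(B(w,a)-\tau_\lambda\big)\le\tfrac12\,\omega_\lambda(\omega_\lambda-y)\big(\kappa-\kappa^{-1}\big)\le0. \tag{8}$$
By (2), $\Delta(h_w)\le\tau_\lambda$.

For $\lambda=0$ we have $g=0$ and $k(s)-k(s+\varepsilon)=2u(s)$. So $Z\,B(w,a)=2\langle u,v\rangle\le2\|u\|_2^2$, and the substitution used for (7) shows that $2\|u\|_2^2=Z\tau_\lambda$.

**PART III. The range.** The ratio $\omega_\lambda/\sigma_\lambda$ is continuous in $\lambda$. It tends to $0$ as $\lambda\to0$, because $z_\lambda/\lambda\to j-n/2$.

At $\lambda=\infty$, the function $z_\lambda$ equals $-1$ on $(0,\varepsilon)$, $1$ on $(1,1+\varepsilon)$, and $0$ between. Thus
$$\tau_\infty=2\varepsilon,\qquad\sigma_\infty^2=\varepsilon(1-\varepsilon),\qquad\omega_\infty^2=2\varepsilon(1-2\varepsilon).$$
These give the stated threshold and error. In this case $\kappa=1$, so (8) holds without the restriction $y\le\omega_\infty$. Increasing $\omega$ further does not change $\mathcal E$. ∎

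## E Proof of Theorem 5.3

**PART I. Proof of (a).** Rescale so that $\sigma=1$. Put $M=(M_0+M_1)/2$. Then
$$M(P_1)-M(P_0)=\tfrac12\big(h(P_0,P_1)-h(P_1,P_0)\big).$$
The model is invariant under exchanging the arms, so this estimator's worst-case errors are at most those of $h$.

Let $\alpha_0=(\eta/(8\Delta_0))^p$. By the hypothesis and (4), $\eta\le\alpha_0\le1$. Put $k=\lfloor\alpha_0/\eta\rfloor$, $\alpha=k\eta\in[\alpha_0/2,\alpha_0]$ and $L=\alpha^{-1/p}/4$. Then $\eta L\ge2\Delta_0$.

Write $P_{i,y}=(1-i\eta)\delta_0+i\eta\,\delta_y$. We pass from $\delta_0$ to $P_{k,L}$ in two ways.

*Adding mass.* For $0\le i<k$, both $P_{i,L}$ and $P_{i+1,L}$ are $\eta$-contaminations of
$$\frac{(1-(i+1)\eta)\delta_0+i\eta\,\delta_L}{1-\eta}.$$
This law has centered $L^p$ norm at most $2(2\alpha)^{1/p}L\le1$. So each consecutive pair is an instance in which all effects are zero. Summing over $i$,
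$$M(P_{k,L})-M(\delta_0)\le k\Delta_0\le\alpha L/2 .$$

*Moving mass.* Move $y$ from $0$ to $L$ in $\ell=\lceil1/\omega\rceil\le2/\omega$ equal steps. Consecutive laws $P_{k,y}$ form an admissible instance with $G_t=F_t$. Its effect is $\alpha L/\ell$, and its heterogeneity is at most $2\alpha^{1/p}L/\ell\le\omega$. Summing over the steps,
$$M(P_{k,L})-M(\delta_0)\ge\alpha L-\ell\,\Delta(h;\eta,\omega).$$

Together these give
$$\Delta(h;\eta,\omega)\ge\frac{\alpha L}{2\ell}\ge\frac{\omega\,\alpha^{1-1/p}}{16}\ge\frac{\omega\,\alpha_0^{1-1/p}}{32},$$
which is the claim.

**PART II. Proof of (b).** Take an optimal ladder for the confounded fraction $\eta'=\eta/(1+\eta)$, and multiply its outcomes by $1/4$. Without confounding, it produces the observation $(F_0,F_1)$ and has effect $\mathcal E(\eta',\sigma,\omega)/4$.

Its marginals are within total variation distance $\eta'/(1-\eta')=\eta$. Hence $F_t=(1-\eta)F+\eta G_t$ for a common law $F$. Since $F\le2F_0$ as measures, the centered $L^p$ norm of $F$ is at most $2\cdot2^{1/p}\sigma/4\le\sigma$.

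The same observation therefore arises from an $\eta$-confounded instance in which all effects are zero. The triangle inequality gives the claim. ∎
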